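# On a direct proof of the differentiability of $\phi$-projections in the discrete finite case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geenens, Kojadinovic and Martini showed that, on a finite space, a $\phi$-projection which is unique, interior and nondegenerate is a continuously differentiable function of the projected vector. We give a short proof of their theorem from a single inequality: the projection is at least as good as its conjectured linear approximation. The limit of this inequality gives continuity, and its second-order expansion gives the derivative. The only tools are the Bolzano–Weierstrass theorem and Taylor's formula. In particular, no implicit function theorem is used. The proof does not require $\phi$ to be convex, or finite at zero. We also show that unicity need only be assumed at the vector of interest, and we recover the known results for sets defined by linear equalities.

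**Keywords:** continuous differentiability · $\phi$-projection · minimum $\phi$-divergence estimators · quadratic approximation.

## 1 Introduction

A $\phi$-projection of a vector $t$ of point masses on a set $\mathcal M$ is an element of $\mathcal M$ whose $\phi$-divergence relative to $t$ is smallest. The Kullback–Leibler divergence gives the $I$-projection of Csiszár (1975). When $t$ is a vector of observed frequencies and $\mathcal M$ is a model, one obtains a minimum $\phi$-divergence estimator. Its influence function and its limiting distribution can be read off the derivative of the projection with respect to $t$, even if the model is misspecified.

On finite spaces, Jiménez-Gamero et al. (2011) studied such estimators under misspecification, and Kojadinovic and Martini (2024) differentiated $I$-projections on Fréchet classes. The general result is Theorem 19 of Geenens, Kojadinovic and Martini (2024), referred to below as GKM. All three works rest on the implicit function theorem. The proof in GKM has four stages:

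1. The minimizer is shown to be continuous, by adapting a semicontinuity argument of Gietl and Reffel (2017).
2. It is shown to solve a system of first-order equations for every nearby input.
3. The implicit function theorem supplies a smooth, locally unique solution of that system.
4. This solution is identified with the minimizer.

The shortest versions of the argument that we know, written for a general smooth criterion, follow the same pattern (see, e.g., Li 2026, Appendix A.3).

Our aim is to prove the full theorem without solving any nonlinear equation. The substantial part of the implicit function theorem is the construction of a solution, whereas here the function to be differentiated is already given. We write down the candidate Jacobian and compare the divergence at the true minimizer with the divergence at the point predicted by that Jacobian. Passing to the limit in this comparison accomplishes the first stage. One Taylor expansion of the same comparison gives differentiability. Since the hypotheses then hold at all neighboring points too, the derivative is continuous. The last three stages above are thus not needed, and neither are the general theory of $\phi$-divergences and the calculus of matrix-valued functions used in GKM.

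The ingredients come from another line of research. Comparing a minimizer with the minimizer of a quadratic approximation is a classical device of asymptotic statistics: see Chernoff (1954), Birch (1964) for maximum likelihood in correctly specified multinomial models, Pollard (1985), and especially the proof of Theorem 5.23 in van der Vaart (1998). The compactness step is the usual one behind the maximum theorem of Berge (1963). In van der Vaart's proof, consistency is assumed, a rate of convergence is obtained separately, and the conclusion is an expansion at one distribution. What we observe is that, for $\phi$-projections, the comparison needs neither preliminary and yields continuous differentiability on a neighborhood.

Section 2 collects the definitions. Section 3 states the theorem, first for compact and then for convex sets $\mathcal M$, and Section 4 recalls its statistical consequences. Proofs are in the appendices. The proof of the theorem opens Appendix A and depends on no other result of this paper or of GKM.

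## 2 Preliminaries

### 2.1 Notation

Vectors are columns and $\|\cdot\|$ is the Euclidean norm. The interior and closure of a set $\Theta$ are $\mathring\Theta$ and $\bar\Theta$. We write $J[g]$ for the Jacobian matrix of $g$ and, when $g$ is real-valued, $\nabla g$ and $\nabla^2 g$ for its gradient and Hessian. By Taylor's formula we mean that, if $g$ is of class $C^2$ near the origin, then

$$
g(z)=g(0)+\nabla g(0)^\top z+\tfrac12 z^\top\nabla^2g(0)\,z+o(\|z\|^2)\qquad\text{as } z\to0 .
$$

### 2.2 $\phi$-divergences and $\phi$-projections

**Condition 1 (Regularity of $\phi$).** The function $\phi:[0,\infty)\to(-\infty,\infty]$ is continuous, and it is finite and of class $C^2$ on $(0,\infty)$.

GKM assume in addition that $\phi$ is strictly convex and that $\phi(0)<\infty$. Allowing $\phi(0)=\infty$ costs nothing below, and it admits $\phi(x)=-\log x$ and $\phi(x)=1/x-1$.

For $s\in[0,1]^m$ and $t\in(0,1)^m$, the $\phi$-divergence of $s$ relative to $t$ is

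$$
D_\phi(s\mid t)=\sum_{i=1}^m t_i\,\phi\!\left(\frac{s_i}{t_i}\right).
$$

Any minimizer of $D_\phi(\cdot\mid t)$ over $\mathcal M\subset[0,1]^m$ is called a $\phi$-projection of $t$ on $\mathcal M$.

## 3 On the differentiability of $\phi$-projections

### 3.1 Framework

Fix $t_0\in(0,1)^m$. The set $\mathcal M$ is as in Condition 12 of GKM.

**Condition 2 (Parametrization of $\mathcal M$).** We have $\mathcal M=\mathcal S(\bar\Theta)$, where $\Theta\subset\mathbb R^k$ is bounded with nonempty interior and $\mathcal S:\bar\Theta\to[0,1]^m$ is continuous and injective. On $\mathring\Theta$, the map $\mathcal S$ is of class $C^2$ and takes values in $(0,1)^m$.

Conditions 1 and 2 are in force from now on. Projecting $t$ on $\mathcal M$ amounts to minimizing

$$
h(t,\theta)=D_\phi(\mathcal S(\theta)\mid t)=\sum_{i=1}^m t_i\,\phi(x_i),\qquad x_i=\frac{\mathcal S_i(\theta)}{t_i},
$$

over the compact set $\bar\Theta$. By composition, $h$ is continuous from $(0,1)^m\times\bar\Theta$ to $(-\infty,\infty]$, and it is finite and of class $C^2$ on $(0,1)^m\times\mathring\Theta$. On the latter set, $\nabla_\theta h=\sum_i\phi'(x_i)\nabla\mathcal S_i(\theta)$. The Jacobian matrices of $\nabla_\theta h$ with respect to $\theta$ and to $t$ are therefore $H$ and $-B$, where

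$$
H(t,\theta)=\sum_{i=1}^m\left\{\frac{\phi''(x_i)}{t_i}\,\nabla\mathcal S_i(\theta)\nabla\mathcal S_i(\theta)^\top+\phi'(x_i)\,\nabla^2\mathcal S_i(\theta)\right\},\tag{1}
$$

$$
B(t,\theta)=J[\mathcal S](\theta)^\top\operatorname{diag}\left(\frac{\mathcal S_1(\theta)}{t_1^2}\phi''(x_1),\dots,\frac{\mathcal S_m(\theta)}{t_m^2}\phi''(x_m)\right).\tag{2}
$$

### 3.2 The case of $\mathcal M$ compact

The two hypotheses of the theorem are Conditions 14 and 17 of GKM.

**Condition 3 (Unique interior projections near $t_0$).** For every $t$ in some open neighborhood $\mathcal N\subset(0,1)^m$ of $t_0$, the function $h(t,\cdot)$ has exactly one minimizer $\vartheta^*(t)$ on $\bar\Theta$, and $\vartheta^*(t)\in\mathring\Theta$.

**Condition 4 (Nondegeneracy).** The matrix $H(t_0,\vartheta^*(t_0))$ is positive definite.

The main result, proven in Appendix A, is as follows.

**Theorem 5 (Differentiability of $\vartheta^*$; GKM, Theorem 19).** *If Conditions 3 and 4 hold, then $\vartheta^*$ is continuously differentiable on an open neighborhood $U$ of $t_0$, and*

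$$
J[\vartheta^*](t)=H(t,\vartheta^*(t))^{-1}B(t,\vartheta^*(t)),\qquad t\in U.\tag{3}
$$

At $t=t_0$, this is Eq. (8) of GKM: our (1) is their Eq. (7) written as a sum, and the diagonal matrix in (2) becomes their $\Delta(t_0)$. The chain rule transfers the result to the $\phi$-projection itself, $\mathcal S^*=\mathcal S\circ\vartheta^*$.

**Corollary 6 (Differentiability of $\mathcal S^*$; GKM, Corollary 20).** *If Conditions 3 and 4 hold, then $\mathcal S^*$ is continuously differentiable on $U$, with $J[\mathcal S^*](t)=J[\mathcal S](\vartheta^*(t))\,J[\vartheta^*](t)$.*

*Remark 1.* To obtain the derivative at $t_0$, the proof uses no first-order equation at any $t\ne t_0$. It therefore also handles inexact minimizers, which satisfy no such equation. Suppose that $\tilde\vartheta(t)\in\bar\Theta$ and that $h(t,\tilde\vartheta(t))\le\min_\theta h(t,\theta)+o(\|t-t_0\|^2)$. This only adds $o(\|u\|^2)$ to the right side of inequality (4) below, and Steps 1 and 2 of the proof still give $\tilde\vartheta(t)=\vartheta^*(t_0)+J[\vartheta^*](t_0)(t-t_0)+o(\|t-t_0\|)$. ∎

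GKM suggest checking Condition 3 numerically at several vectors close to $t_0$. The next result, also proven in Appendix A, shows that it is enough to examine $t_0$.

**Proposition 7 (Unicity at $t_0$ suffices).** *Suppose that $h(t_0,\cdot)$ has exactly one minimizer $\theta_0$ on $\bar\Theta$, that $\theta_0\in\mathring\Theta$, and that $H(t_0,\theta_0)$ is positive definite. Then Conditions 3 and 4 hold.*

### 3.3 The case of $\mathcal M$ convex

For affine models, the hypotheses of Proposition 7 can be checked directly.

**Condition 8 (Affine model).** The set $\bar\Theta$ is convex, $\mathcal S(\theta)=A\theta+\gamma$ for some $A\in\mathbb R^{m\times k}$ and $\gamma\in\mathbb R^m$, and $\mathcal S(\mathring\Theta)=\mathcal M\cap(0,1)^m$.

**Corollary 9 (Differentiability for affine models).** *Suppose that Condition 8 holds and that $\phi''>0$ on $(0,\infty)$. Then $t_0$ has a unique $\phi$-projection $s$ on $\mathcal M$. Suppose further that*

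*(i) $s\in(0,1)^m$, or*

*(ii) $\mathcal M$ consists of probability vectors and $\lim_{x\to0^+}\phi'(x)=-\infty$.*

*Then the conclusions of Theorem 5 and Corollary 6 hold, with $J[\mathcal S]=A$ and*

$$
H=A^\top\operatorname{diag}\big(\phi''(x_1)/t_1,\dots,\phi''(x_m)/t_m\big)A .
$$

The proof is in Appendix B. The strong convexity assumed in Corollaries 29 and 31 of GKM implies $\phi''>0$, so both results are covered. For case (ii), GKM use a characterization of projections due to Rüschendorf and require $\Theta$ to be a polyhedron. We use instead the one-sided derivative argument familiar from $I$-projections (Csiszár and Shields 2004, Section 3), which needs only convexity.

*Remark 2.* As in Proposition 32 of GKM, linear equalities fit this setting. Suppose that $\mathcal M=\{s\in[0,1]^m:Cs=\alpha\}$ contains some $\gamma\in(0,1)^m$ and is not a singleton. Let the columns of $A$ be a basis of $\ker C$, and let $\Theta=\{\theta:A\theta+\gamma\in[0,1]^m\}$, a compact convex set. Each coordinate of $A\theta+\gamma$ is either a constant in $(0,1)$ or has no local extremum. Hence $\mathring\Theta=\{\theta:A\theta+\gamma\in(0,1)^m\}$, which contains $0$, and Conditions 2 and 8 hold. ∎

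## 4 Consequences for minimum $\phi$-divergence estimators

The two statistical applications in Section 4 of GKM carry over to every $\phi$ satisfying Condition 1. Let $t_0=q_0$ be a probability vector satisfying the hypotheses of Proposition 7, and let $e_j$ be the $j$th coordinate vector. By the chain rule, the influence function of $\vartheta^*$ is

$$
\frac{d}{d\epsilon}\,\vartheta^*\big((1-\epsilon)q_0+\epsilon e_j\big)\Big|_{\epsilon=0}=J[\vartheta^*](q_0)\,(e_j-q_0).
$$

Next, let $q_n$ be the vector of relative frequencies in $n$ independent draws from $q_0$. It lies in $U$ with probability tending to one. By the central limit theorem and the delta method, $\sqrt n\,\{\mathcal S^*(q_n)-\mathcal S^*(q_0)\}$ is asymptotically normal with mean zero and covariance matrix

$$
J[\mathcal S^*](q_0)\,\{\operatorname{diag}(q_0)-q_0q_0^\top\}\,J[\mathcal S^*](q_0)^\top .
$$

## Appendix A: Proofs for Section 3.2

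**Proof of Theorem 5.** Write $\theta_0=\vartheta^*(t_0)$, $H_0=H(t_0,\theta_0)$, $B_0=B(t_0,\theta_0)$ and $L=H_0^{-1}B_0$. Set

$$
g(u,w)=h(t_0+u,\ \theta_0+Lu+w),\qquad \rho(u)=\vartheta^*(t_0+u)-\theta_0-Lu .
$$

For small $u$, the point $\theta_0+Lu$ lies in $\mathring\Theta$, so it competes with the minimizer $\vartheta^*(t_0+u)$. That is,

$$
g(u,\rho(u))\le g(u,0).\tag{4}
$$

*Step 1: $\rho(u)\to0$ as $u\to0$.* Since $\bar\Theta$ is bounded, so is $\rho$ near $0$, and it suffices to show that its only cluster value is $0$. If $u_n\to0$ and $\rho(u_n)\to w$, then $\theta_0+w\in\bar\Theta$, and (4) gives $h(t_0,\theta_0+w)\le h(t_0,\theta_0)$ by continuity of $h$. As $\theta_0$ is the only minimizer, $w=0$.

*Step 2: $\rho(u)=o(\|u\|)$.* The function $g$ is of class $C^2$ near the origin. At the origin, its gradient in $w$ vanishes because $\theta_0$ is an interior minimizer, and its matrix of mixed derivatives in $w$ and $u$ is $H_0L-B_0=0$. The only term of its second-order Taylor polynomial that involves $w$ is thus $\frac12w^\top H_0w$. By (4) and Step 1,

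$$
0\ \ge\ g(u,\rho(u))-g(u,0)\ =\ \tfrac12\,\rho(u)^\top H_0\,\rho(u)+o\big(\|u\|^2+\|\rho(u)\|^2\big).
$$

Since $H_0$ is positive definite, for each $\varepsilon\in(0,1)$ and all small $u$ we get $\|\rho(u)\|^2\le\varepsilon(\|u\|^2+\|\rho(u)\|^2)$, that is, $\|\rho(u)\|^2\le\frac{\varepsilon}{1-\varepsilon}\|u\|^2$. Hence $\vartheta^*$ is differentiable at $t_0$ with Jacobian matrix $L$.

*Step 3: neighboring points.* Because $H$ is continuous and $\vartheta^*$ is continuous at $t_0$, the matrix $H(t,\vartheta^*(t))$ is positive definite for all $t$ in an open neighborhood $U\subset\mathcal N$ of $t_0$. Every $t\in U$ thus satisfies Conditions 3 and 4 in place of $t_0$, and Steps 1 and 2 give (3) on $U$. Being differentiable, $\vartheta^*$ is continuous on $U$, and so is the right side of (3). ∎

**Proof of Proposition 7.** Minimizers of $h(t,\cdot)$ exist by continuity and compactness. Choose an open ball $V\subset\mathring\Theta$ centered at $\theta_0$ such that $H(t,\theta)$ is positive definite for all $\theta\in V$ and all $t$ near $t_0$. For such $t$, the function $h(t,\cdot)$ is strictly convex on $V$, so at most one of its minimizers lies in $V$.

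For $t$ near $t_0$, no minimizer lies outside $V$. Otherwise there would be $t_n\to t_0$ and $\theta_n\in\bar\Theta\setminus V$ with $h(t_n,\theta_n)\le h(t_n,\theta_0)$, and a cluster point of $(\theta_n)$ would be a second minimizer of $h(t_0,\cdot)$. ∎

## Appendix B: Proof for Section 3.3

**Proof of Corollary 9.** The set $\mathcal M$ is compact and convex, and it contains some $p\in(0,1)^m$. The continuous function $D_\phi(\cdot\mid t_0)$ is finite at $p$ and, since $\phi''>0$, strictly convex on the convex set where it is finite. It therefore has a unique minimizer $s=\mathcal S(\theta_0)$ on $\mathcal M$.

In case (i), Condition 8 and the injectivity of $\mathcal S$ give $\theta_0\in\mathring\Theta$. The stated form of $H$ follows from (1). The matrix $A$ has rank $k$ because $\mathcal S$ is injective on a nonempty open set, so $H(t_0,\theta_0)$ is positive definite. Proposition 7 now applies.

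It remains to show that (ii) implies (i). The function $\psi(\lambda)=D_\phi(s+\lambda(p-s)\mid t_0)$ is finite and continuous on $[0,1]$, and it is smallest at $0$. For $\lambda\in(0,1)$,

$$
\psi'(\lambda)=\sum_{i=1}^m(p_i-s_i)\,\phi'\!\left(\frac{s_i+\lambda(p_i-s_i)}{t_{0,i}}\right).
$$

As $\lambda\to0^+$, the terms with $s_i>0$ have finite limits, while any term with $s_i=0$ tends to $-\infty$. A zero coordinate of $s$ would thus make $\psi$ strictly decreasing near $0$, which is impossible. So all the $s_i$ are positive. They sum to one, and $m\ge2$ because $p\in(0,1)^m$ is a probability vector. Hence $s\in(0,1)^m$. ∎
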